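\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nxt}{\mathrm{next}}

\title{The price of truthfulness in balanced exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much trade a market without money can sustain when preferences are private. Each agent publicly holds one unit of a good and privately ranks, without ties, the goods she would accept for it. Exchanges must be balanced and individually rational, and trading cycles may have any length. For $n$ agents with distinct goods, we show that every truthful mechanism, even a randomised one, has an instance in which $n^{1-o(1)}$ agents could trade but only $n^{o(1)}$ do so in expectation. Thus Top Trading Cycles is optimal up to a factor $n^{o(1)}$. We then show that the outcome changes when $m$ goods come in many copies. A truthful polynomial-time variant of Top Trading Cycles, with bilateral quotas learned from a sample, approximates the maximum volume within a factor $\ln m+\ln\ln m+O(1)$, up to an additive loss polynomial in $m$. This factor is optimal up to the $O(1)$ term, however large the market. Last, a truthful mechanism that is also Pareto optimal must lose a factor $(m-1)/2$.
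\end{abstract}

\section{Background and Contribution}

Time banks, kidney exchanges and staff transfer schemes are commonly judged by the number of exchanges they arrange. Their participants care instead about what they receive. Eirinakis, Mourtos and Samaris \cite{EMS} model such a market as a digraph in which a \emph{balanced exchange} is a packing of cycles. They show that the two concerns can be reconciled: when the planner's weights are concordant with the preferences, and in particular when she simply counts the units traded, some exchange of maximum weight is Pareto optimal. Their planner knows the preferences. We ask how much of the volume she can keep when she has to elicit them.

The difficulty is that a large exchange relies on agents who are willing to accept a second choice. Such an agent may be better off concealing this, since the planner might then have to serve her first choice or give up the whole cycle.

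Earlier work obtains large truthful outcomes in settings where this difficulty is absent or mild. If agents only distinguish acceptable from unacceptable goods, maximum volume is compatible with truthfulness \cite{AHM,ACEE}; see \cite{MW} for a richer domain of this kind. The approximation results known for such preferences concern bounded cycles \cite{AHM,ES} or hospitals that withhold patients \cite{AFKP}. If agents have rankings but no endowments, a truthful mechanism approximates the largest assignment within $e/(e-1)$ \cite{KMRZ}; see \cite{BM} for the envy-free counterpart. The question of \cite{KMRZ} is the closest to ours, and endowments turn out to change its answer completely.

With both rankings and endowments, we are in the housing market of Shapley and Scarf \cite{SS}. There, Top Trading Cycles (TTC) is truthful \cite{Roth}, and it is the only deterministic truthful rule that is individually rational and Pareto optimal \cite{Ma}. For agents with several units these three properties are in general incompatible \cite{BKP}. TTC may serve two agents when all $n$ could trade. These results leave open whether randomising, or giving up Pareto optimality, recovers a substantial share of the volume. The hardness of finding a large core allocation \cite{SBF} is a computational obstacle and does not address this question.

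Our answer depends on whether goods come in many copies.

In Section \ref{sec:thin} we consider $n$ agents with distinct goods. We show that every truthful mechanism has approximation ratio at least
\[
n\big/\exp\big(O(\sqrt{\ln n\,\ln\ln n})\big),
\]
which nearly matches the ratio $n/2$ of TTC. The bound holds for lists of length at most two, when the only manipulation is to conceal the second entry. It persists when the planner knows the (correlated) distribution of the lists and requires only Bayesian incentive compatibility, in the ordinal sense.

In Sections \ref{sec:ttc} and \ref{sec:max} we consider $m$ goods and any number of agents. We give a truthful mechanism with ratio
\[
\ln m+\ln\ln m+O(1).
\]
It computes a best exchange among a random sample of the agents, and then lets the remaining agents reproduce it through TTC with a quota on each ordered pair of goods. A polynomial-time version has an additive loss of $O(m^3\ln^4m)$ trades, independent of the number of agents. A second version, for which we claim no polynomial running time, has no additive loss once every type of agent present has a number of copies polylogarithmic in $m$. Both versions are exactly balanced and truthful in every market, and both extend to weights, which need not be concordant.

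In Section \ref{sec:tight} we show that both terms $\ln m$ and $\ln\ln m$ are necessary, even in arbitrarily large markets. We also show that Pareto optimality raises the ratio to at least $(m-1)/2$. Hence Pareto optimality, which costs no volume under full information, becomes very costly under private information. Section \ref{sec:end} treats agents with several units and lists open questions.

Several of our ideas have a history. One level of the construction in Section \ref{sec:thin} is a free-rider problem like that of Mailath and Postlewaite \cite{MP}, and counting pivotal agents is familiar from \cite{AS}. Our task is to nest many such problems in a way that survives the mechanism's use of all other reports. TTC with queues or quotas appears in \cite{AbS,DU}. Our use of \emph{balanced} quotas is suggested by the capacitated TTC of \cite{EMS} and by its Lemma 2, which says that balanced capacities can be used in full. Learning from a sample and the equal-revenue distribution are standard in auction design \cite{GHKSW}, and Lemma \ref{lem:rev} is an ordinal analogue of Myerson's payment identity \cite{Myerson}.

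\section{Definitions and Notation}\label{sec:def}

A \emph{market} has a set $V$ of $m$ goods and $n$ agents. Each agent $i$ holds one unit of some good, and holdings are public. Her private \emph{list} $P_i$ strictly orders a subset of the other goods. She prefers every listed good to not trading, and not trading to every unlisted good. Her \emph{type} is her holding together with her list. A \emph{housing market} has exactly one holder per good.

An \emph{exchange} selects some agents, the \emph{traders}, and gives each of them a listed good in return for her unit, so that every good is received as often as it is given up. Its \emph{flow} $f(v,u)$ is the number of holders of $v$ who receive $u$. Thus $f$ is a nonnegative integral circulation on the complete digraph on $V$. The \emph{volume} $|f|=\sum_e f(e)$ is the number of traders. Given public arc weights $l(e)\in[1,W]$, the \emph{weight} is $l(f)=\sum_e l(e)f(e)$. We write $\OPT$ for the maximum weight of an exchange. Outside Sections \ref{sec:max} and \ref{sec:end}, all weights are $1$.

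We use two standard facts \cite{Schrijver}. A nonnegative integral circulation is a sum of directed cycles, each carrying one unit. The circulations that obey integral lower and upper bounds on the arcs form a polytope with integral vertices, over which one can optimise in polynomial time.

A \emph{mechanism} maps the holdings and the reported profile $P$ to a lottery over exchanges. Balance and individual rationality are therefore built in. It is \emph{truthful} if it is a lottery over deterministic mechanisms in each of which reporting the true list is a dominant strategy. Our mechanisms have this property. Our lower bounds need much less. Let $x_i(u;P)$ be the probability that $i$ receives $u$.

\begin{definition}\label{def:tp}
A mechanism is \emph{truncation-proof} if, whenever $P_i=(a_1,\dots,a_k)$ and $P_i'=(a_1,\dots,a_j)$ with $j<k$,
\begin{equation}\label{eq:tp}
\sum_{h\le j}x_i(a_h;P_i,P_{-i})\ \ge\ \sum_{h\le j}x_i(a_h;P_i',P_{-i}).
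\end{equation}
It is \emph{truncation-proof under a prior} on profiles if, for each $P_i$ of positive probability, (\ref{eq:tp}) holds in expectation over $P_{-i}$ conditional on $P_i$.
\end{definition}

A truthful mechanism is truncation-proof, and so is any mechanism in which the true report stochastically dominates every other. The same is true if no report can lexicographically increase the vector of probabilities of the truly listed goods, which is the comparison used in \cite{EMS} (see also \cite{CS}). Indeed, let $y$ and $y'$ be the vectors of probabilities of $a_1,\dots,a_j$ under $P_i$ and $P_i'$. The true list $P_i$ requires $y\ge_{\rm lex}y'$, and the true list $P_i'$ requires $y'\ge_{\rm lex}y$, so $y=y'$. Finally, a truncation-proof mechanism is truncation-proof under every prior.

\section{Housing Markets}\label{sec:thin}

Since TTC is Pareto optimal, it serves at least two agents whenever trade is possible. Its ratio is thus at most $n/2$. This guarantee can hardly be improved.

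\begin{theorem}\label{thm:thin}
Let $n$ be sufficiently large and $\Gamma=\exp(4\sqrt{\ln n\,\ln\ln n})$. There is a prior on housing markets with $n$ agents and lists of length at most two such that $\E[\OPT]\ge n/\Gamma$, while every mechanism that is truncation-proof under this prior has expected volume at most $\Gamma$. Moreover, every such mechanism has expected volume at most $\Gamma$ at some profile with $\OPT\ge n/\Gamma$.
\end{theorem}

We begin with the construction. Set
\[
c=\ln n,\qquad d=\big\lceil\sqrt{\ln n/\ln\ln n}\,\big\rceil,\qquad k=\big\lfloor (n/2)^{1/d}\big\rfloor .
\]
For large $n$ we have $c\ge2$, $d\ge2$ and $k\ge4c$. The agents are the words of length at most $d$ over $\{1,\dots,k\}$, and each good is named after its holder. There are at most $2k^d\le n$ words; any further agents have empty lists. The words form a tree whose root is the empty word $\varnothing$ and in which $w$ has the children $w1,\dots,wk$. Define
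\[
\nxt(wj)=w(j+1)\ \text{ for } j<k,\qquad \nxt(wk)=\nxt(w),\qquad \nxt(\varnothing)=\varnothing .
\]
The root lists only her first child. Every other word $w$ lists $\nxt(w)$ first. Some words of length between $1$ and $d-1$ are \emph{flexible}, and a flexible $w$ lists $w1$ second. There are no other entries.

The prior chooses the set $S_w$ of flexible children of $w$, independently for all $w$ with $|w|\le d-2$. Its size $s\in\{0,\dots,k\}$ has probability $\mu(s)$ proportional to $\rho^s$, where $\rho=1-c/k$. Given its size, $S_w$ is uniform. Since $\rho^k\le e^{-c}=1/n$,
\begin{equation}\label{eq:mu}
\mu(k)\le\frac1n,\qquad
\E|S_w|=\frac{\rho}{1-\rho}-\frac{(k+1)\rho^{k+1}}{1-\rho^{k+1}}\ge\frac kc-2\ge\frac k{2c}.
\end{equation}

\begin{example}
To see the shape of the lists, take $k=d=2$ and let both $1$ and $2$ be flexible:
\begin{align*}
&P(\varnothing):1 && P(1):2,\ 11 && P(11):12 && P(12):2\\
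& && P(2):\varnothing,\ 21 && P(21):22 && P(22):\varnothing
\end{align*}
TTC selects the cycle $(\varnothing,1,2,\varnothing)$. All seven agents trade in $(\varnothing,1,11,12,2,21,22,\varnothing)$, where both flexible agents receive their second choice. $\blacksquare$
\end{example}

The proof needs two lemmas. The first says that siblings trade together.

\begin{lemma}\label{lem:sib}
In every exchange, a child of $w$ trades if and only if $w$ receives $w1$.
\end{lemma}

\begin{proof}
Let $T_j$ be the set of words with prefix $wj$, and consider the arcs from agents to the goods they list. Every arc entering $T_j$ ends at $wj$, and every arc leaving $T_j$ ends at $\nxt(wj)$. The only possible arc ending at $w1$ is $(w,w1)$. For $j>1$, the arcs ending at $wj$ are exactly those leaving $T_{j-1}$. By balance, the flow entering each $T_j$ equals the flow leaving it. Hence the flow into each of $w1,\dots,wk$ equals $f(w,w1)$.
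\end{proof}

Fix a mechanism that is truncation-proof under the prior. For $|w|<d$, let $y_w(P)$ be the probability that $w$ receives $w1$. A word has about $k/c$ flexible children on average. The second lemma says that, on average, at most about $c$ of them can be given their second choice.

\begin{lemma}\label{lem:piv}
If $|w|\le d-2$, then $\sum_{j=1}^k\E[y_{wj}]\le c\,\E[y_w]+k/n$.
\end{lemma}

\begin{proof}
Let $u$ be a child of $w$. If $u\notin S_w$, then $y_u(P)=0$. If $u\in S_w$, let $P'$ arise from $P$ by deleting her second choice. By Lemma \ref{lem:sib},
\[
y_u(P)=y_w(P)-x_u(\nxt(u);P)\qquad\text{and}\qquad x_u(\nxt(u);P')=y_w(P').
\]
Truncation-proofness under the prior therefore gives
\[
\E[y_u]\le\E\big[\mathbf 1_{u\in S_w}\,(y_w(P)-y_w(P'))\big].
\]
Let $g(S)=\E[y_w\mid S_w=S]$. The profiles $P$ and $P'$ differ only in $S_w$, which is independent of the other sets. Hence, given $S_w=S\ni u$, the expectation of $y_w(P')$ is $g(S\setminus\{u\})$.

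Let $g_s\in[0,1]$ be the average of $g$ over the sets of size $s$. Deleting a uniform element from a uniform $s$-set leaves a uniform $(s-1)$-set. Summing over the children, we obtain
\begin{align*}
\sum_u\E[y_u]&\le\sum_{s=1}^k s\,\mu(s)\,(g_s-g_{s-1})\\
&=k\mu(k)g_k+\sum_{s=0}^{k-1}\big(s-(s+1)\rho\big)\mu(s)g_s .
\end{align*}
The first term is at most $k/n$ by (\ref{eq:mu}). In the sum, $s-(s+1)\rho\le s(1-\rho)\le c$. As $\sum_s\mu(s)g_s=\E[y_w]$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:thin}]
Let $Y_j=\sum_{|w|=j}\E[y_w]$. Then $Y_0\le1$, and Lemma \ref{lem:piv} gives $Y_{j+1}\le cY_j+k^{j+1}/n\le cY_j+1$. Thus $Y_j\le 1+c+\dots+c^j\le2c^j$. By Lemma \ref{lem:sib}, the expected volume is at most
\[
1+k\sum_{j=0}^{d-1}Y_j\le5kc^{d-1}.
\]

Call the root \emph{active}, and call any other word active if it is flexible and its parent is active. The root and the children of active words form a subtree. Its preorder traversal is a trading cycle, in which each active $w$ receives $w1$ and every other $w$ receives $\nxt(w)$. By independence and (\ref{eq:mu}), the expected number of active words of length $d-1$ is at least $(k/2c)^{d-1}$. Therefore $\E[\OPT]\ge k^d/(2c)^{d-1}$.

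Put $\xi=\sqrt{\ln n\,\ln\ln n}$. Both $k$ and $c^d$ equal $e^{(1+o(1))\xi}$, while $2^d=e^{o(\xi)}$ and $k^d\ge n/2^{d+1}$. So the expected volume is at most $e^{(2+o(1))\xi}$, and $\E[\OPT]\ge n/A$ with $A=e^{(1+o(1))\xi}$. This proves the first claim.

Since $\OPT\le n$, the event $\OPT\ge n/(2A)$ has probability at least $1/(2A)$. At some profile in this event, the expected volume is therefore at most $2A\,e^{(2+o(1))\xi}\le\Gamma$.
\end{proof}

The theorem also covers the divisible model of \cite{EMS}. Give every arc above capacity $1$. All cycles use the single arc leaving the root, so a fractional packing of cycles has total value at most $1$ and is a lottery over exchanges.

\section{Top Trading Cycles with Quotas}\label{sec:ttc}

We now allow many holders per good. Suppose that each arc $(v,u)$ has a nonnegative integral \emph{quota} $q(v,u)$, and that the holders of each good stand in a queue. The first agent of a queue is its \emph{head}.

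Algorithm \ref{alg:ttc} maintains residual quotas $r$ and a set of \emph{live} goods. An arc $(v,u)$ is \emph{open} if $u$ is live and $r(v,u)>0$. If the head of $v$ lists some $u$ with $(v,u)$ open, then $v$ \emph{points} to her most preferred such good.

\begin{algorithm}[ht]
\caption{Top Trading Cycles with Quotas}\label{alg:ttc}
\begin{algorithmic}[1]
\REQUIRE Quotas $q$, queues and lists. Initially $r=q$ and all goods are live.
\ENSURE An exchange with flow $f\le q$.
\STATE While some good is live, perform the applicable operation below that involves the good of smallest index.
\STATE \emph{Close $v$:} if $v$ is live and its queue is empty, $v$ ceases to be live.
\STATE \emph{Dismiss at $v$:} if $v$ has a head but points nowhere, the head leaves without trading.
\STATE \emph{Trade along $C$:} if $C$ is a cycle of pointers, then for each arc $(v,u)$ of $C$ the head of $v$ receives $u$ and leaves, and $r(v,u)$ decreases by $1$.
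\end{algorithmic}
\end{algorithm}

Each good is involved in at most one applicable operation. If no closing or dismissal applies, every live good points to a live good, so a cycle exists. The algorithm thus ends after at most $n+m$ operations. Note that an arc that is not open never becomes open.

\begin{theorem}\label{thm:sp}
For fixed quotas and queues, Algorithm \ref{alg:ttc} is truthful.
\end{theorem}

\begin{proof}
We adapt Roth's argument \cite{Roth}. Let $i$ hold $v$, fix the other reports, and compare the truthful run with a run in which $i$ misreports. In a given state, whether an operation that does not remove $i$ is applicable does not depend on her report. The runs therefore coincide up to a state $\Sigma$ in which at least one of them removes her. In $\Sigma$ she is the head of $v$.

She can gain only if the misreport earns her a good $u$ on her true list. The arc $(v,u)$ is then open in $\Sigma$. It suffices to show that it is still open when she leaves in the truthful run, since she then receives $u$ or something better. This is immediate if she leaves at $\Sigma$ in the truthful run.

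Otherwise, the misreporting run trades along a cycle through $(v,u)$ at $\Sigma$. So $\Sigma$ contains a path of pointers from $u$ to $v$, none of which depends on her report. Consider an operation that does not remove $i$, performed while this path is present. It cannot close a good of the path or dismiss its head. It cannot trade along a cycle that meets the path, because that cycle would contain $v$. So it changes neither the queues of the goods on the path nor the residual quotas on arcs leaving them, and these goods stay live. As no arc opens, the path persists and $(v,u)$ stays open. By induction this holds until $i$ leaves.
\end{proof}

Agents choose freely among the open arcs, so unpopular quotas may go unused, and one exhausted queue may block many others. The next lemma bounds this effect when the quotas are balanced. Write $q(v,U)=\sum_{u\in U}q(v,u)$. Suppose that the agents are divided into classes $1,\dots,K$ and that each queue is ordered by class. Let $A_j(v,U)$ be the number of holders of $v$ in class $j$ who list at least one good of $U$.

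\begin{lemma}\label{lem:fill}
Let $q$ be a circulation and $\gamma>0$. Suppose that $A_j(v,U)\ge\gamma\,q(v,U)$ for all $v$, all $j\le K$ and all $U\subseteq\{u:q(v,u)>0\}$. Then $q-f$ is a sum of at most $(1+\gamma)^{-K}|q|$ cycles, where $f$ is the flow returned by Algorithm \ref{alg:ttc}.
\end{lemma}

\begin{proof}
Fix $v$. For $j=0,\dots,K$, consider the first moment at which no holder of $v$ of class at most $j$ remains. Let $U_j$ be the set of goods $u$ with $(v,u)$ open at that moment, and let $R_j(v)$ be the total residual quota on these arcs at that moment.

A holder of $v$ in class $j$ who lists a good of $U_j$ is not dismissed, since the corresponding arc is open when she leaves. She therefore trades, which lowers the residual quota on the open arcs leaving $v$ by $1$. Nothing raises this quantity. Hence
\[
R_{j-1}(v)-R_j(v)\ \ge\ A_j(v,U_j)\ \ge\ \gamma\,q(v,U_j)\ \ge\ \gamma R_j(v).
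\]
It follows that $\sum_vR_K(v)\le(1+\gamma)^{-K}|q|$.

The final residual $q-f$ is a nonnegative integral circulation. Decompose it into cycles. In each cycle, let $v$ be the good that was closed first and let $u$ be its successor. Then $(v,u)$ was open when $v$ was closed, and so also when the queue of $v$ became empty. Charge the cycle to its unit on $(v,u)$, which is counted in $R_K(v)$. No unit is charged twice, so there are at most $\sum_vR_K(v)$ cycles.
\end{proof}

\section{Max-weight Truthful Exchange}\label{sec:max}

It remains to choose the quotas. Call an exchange or a circulation \emph{$b$-thick} if every arc carries either no flow or at least $b$ units. Let $m\ge3$ and set
\[
\Lambda=mW,\qquad t=\lceil\ln\Lambda+\ln\ln\Lambda\rceil+6,\qquad b=24t^4 .
\]
Every cycle has weight at most $\Lambda$. Also $t\ge8$ and $m\le e^t$.

For an integer $D\ge1$, any exchange can be \emph{trimmed} to a $D$-thick one. While some arc has flow strictly between $0$ and $D$, cancel cycles through it, one unit at a time, until its flow is $0$. Each arc is treated at most once, so the weight falls by at most $Dm^2\Lambda$.

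\begin{algorithm}[ht]
\caption{Sampled Quotas}\label{alg:sample}
\begin{algorithmic}[1]
\STATE Give each agent, independently, a uniformly random class in $\{1,\dots,t^2\}$. The last $t$ classes form the \emph{sample}. Sampled agents do not trade.
\STATE Compute a $b$-thick exchange among the sampled agents, and let $q$ be its flow. The \emph{fast} version trims a max-weight exchange. The \emph{exact} version takes a max-weight $b$-thick exchange.
\STATE Run Algorithm \ref{alg:ttc} with quotas $q$ on the other $K=t^2-t$ classes, ordering each queue by class and then by the index of the agent.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:thick}
Both versions of Algorithm \ref{alg:sample} are truthful. There is $\alpha=\ln\Lambda+\ln\ln\Lambda+O(1)$ such that:
\begin{itemize}
\item[(i)] the fast version runs in polynomial time and has expected weight at least $\OPT/\alpha-72\,t^4m^2\Lambda$ in every market;
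\item[(ii)] the exact version has expected weight at least $\OPT/\alpha$ in every market in which each type that occurs does so at least $48t^6$ times.
\end{itemize}
\end{theorem}

We show first that the sample contains a heavy thick exchange, and then that the other agents almost reproduce it. We use Chernoff's bound in the following form. If $Z$ is a sum of independent indicators with mean $\nu$, and $\delta>0$, then
\begin{equation}\label{eq:ch}
\Pr[\,|Z-\nu|\ge\delta\,]\le2\exp\big(-\delta^2/(2\nu+\delta)\big).
\end{equation}

\begin{lemma}\label{lem:sample}
Let $g$ be a nonnegative circulation with $g(e)\ge48t^4$ on its support. For each arc $e$, let $Z_e$ be a sum of independent indicators with mean $g(e)$. With probability at least $1-e^{-t}$, there is an integral $b$-thick circulation $g'\le Z$ with $l(g')\ge(1-1/t)\,l(g)$.
\end{lemma}

\begin{proof}
Let $\bar g=(1-1/t)g$. Apply (\ref{eq:ch}) with $\delta=g(e)/t$ to each arc of the support. The probability that $Z\ge\bar g$ fails is at most $2m^2e^{-16t^2}\le e^{-t}$. The circulations between $\lfloor\bar g\rfloor$ and $\lceil\bar g\rceil$ form an integral polytope containing $\bar g$, so some integral $g'$ among them has $l(g')\ge l(\bar g)$. It is $b$-thick because $\bar g\ge b$ on the support. As $Z$ is integral, $Z\ge\bar g$ implies $Z\ge g'$.
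\end{proof}

\begin{lemma}\label{lem:repro}
In either version, with probability at least $1-e^{-t}$, the returned flow satisfies $l(f)\ge\big(1-\frac1{4\ln\Lambda}\big)\,l(q)$.
\end{lemma}

\begin{proof}
For a good $v$ and a nonempty $U\subseteq V$, let $\nu=\nu(v,U)$ be the mean of $A_j(v,U)$. It is the same for all $t^2$ classes. Consider the event that
\begin{equation}\label{eq:good}
|A_j(v,U)-\nu|\le\nu/t+12t^2|U|\qquad\text{for all }v,\ U\text{ and }j\le t^2 .
\end{equation}
If $\delta$ denotes the right-hand side, then $2\nu+\delta\le3t\delta$, so the bound in (\ref{eq:ch}) is at most $2e^{-4t|U|}$. Hence (\ref{eq:good}) fails with probability at most
\[
2mt^2\sum_{s\ge1}m^se^{-4ts}\le4m^2t^2e^{-4t}\le e^{-t}.
\]
This event covers all sets $U$, so the dependence of $q$ on the sample does no harm.

Assume (\ref{eq:good}). Let $U$ be a nonempty subset of $\{u:q(v,u)>0\}$ and put $a=q(v,U)$. Since $q$ is $b$-thick, $12t^2|U|\le a/(2t^2)$. At least $a$ sampled holders of $v$ list a good of $U$. Summing (\ref{eq:good}) over the $t$ sampled classes gives
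\[
a\le t\Big(\big(1+\tfrac1t\big)\nu+\frac a{2t^2}\Big),
\qquad\text{so}\qquad
\big(1+\tfrac1t\big)\nu\ge\frac at\big(1-\tfrac1{2t}\big).
\]
For every $j\le K$ we then have
\[
A_j(v,U)\ge\big(1-\tfrac1t\big)\nu-\frac a{2t^2}
\ge\frac at\Big(\big(1-\tfrac2t\big)\big(1-\tfrac1{2t}\big)-\tfrac1{2t}\Big)\ge\frac{t-3}{t^2}\,a .
\]
Thus Lemma \ref{lem:fill} applies with $\gamma=(t-3)/t^2$. Since $\ln(1+\gamma)\ge\gamma-\gamma^2/2\ge(t-3.5)/t^2$, we get $K\ln(1+\gamma)\ge t-4.5$. Each cycle weighs at most $\Lambda$ and $|q|\le l(q)$, so
\[
l(q)-l(f)\le\Lambda e^{4.5-t}\,l(q)\le\frac{l(q)}{4\ln\Lambda}.
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:thick}]
Fix the classes. A sampled agent does not trade, whatever she reports. Any other agent affects neither the quotas nor the queues, so Theorem \ref{thm:sp} applies to her. This proves truthfulness.

Let $B=48t^5$. Fix a max-weight $B$-thick exchange of the whole market, with flow $f^*$ and weight $\OPT_B$. Let $Z_e$ be the number of sampled agents among those who use $e$ in this exchange. Apply Lemma \ref{lem:sample} with $g=f^*/t$. With probability at least $1-e^{-t}$, the sample admits a $b$-thick exchange of weight at least $(1-1/t)\OPT_B/t$. By Lemma \ref{lem:repro}, the exact version therefore has expected weight at least $\OPT_B/\alpha_0$, where
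\[
\alpha_0=\frac{t}{(1-2e^{-t})\,(1-\frac1t)\,(1-\frac1{4\ln\Lambda})}=t+O(1).
\]
The last equality uses $t=O(\ln\Lambda)$. We take $\alpha=\alpha_0/(1-1/t)=t+O(1)$.

(i) Trimming costs the fast version at most $bm^2\Lambda$ more. Trimming also shows that $\OPT_B\ge\OPT-Bm^2\Lambda$. As $\alpha_0\ge t$, the total additive loss is at most $(b+B/t)m^2\Lambda=72t^4m^2\Lambda$. A max-weight exchange can be found in polynomial time as a max-weight circulation in the following network. It has a node for each good and each occurring type. An arc leads from each good to each type holding it, with capacity equal to the number of agents of that type. A weighted arc leads from each type to each good it lists.

(ii) In this network, replace each capacity $a\ge tB$ by $\lfloor a/B\rfloor\ge(1-1/t)a/B$. An optimal circulation scaled by $(1-1/t)/B$ obeys the new capacities, so some integral circulation of at least the same weight does too. Multiplying it by $B$ gives a $B$-thick exchange of the original market. Hence $\OPT_B\ge(1-1/t)\OPT$.
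\end{proof}

\section{Tightness}\label{sec:tight}

We return to unit weights and show that Algorithm \ref{alg:sample} can improve neither of the two leading terms of its ratio. Nor could any truthful mechanism with a comparable ratio be Pareto optimal.

\subsection{Arbitrary mechanisms}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ such that the following holds for all sufficiently large $m$ and all $\alpha,\beta,D>0$. Suppose that a truncation-proof mechanism has expected volume at least $\OPT/\alpha-\beta$ in every market with $m$ goods in which each occurring type occurs at least $D$ times. Then $\alpha\ge\ln m+\ln\ln m-C$.
\end{theorem}

The goods will be rational numbers. Define the \emph{surplus} of an arc by $s(v,u)=1+u-v$. The differences cancel around each cycle, so every circulation satisfies
\begin{equation}\label{eq:surplus}
|f|=\sum_es(e)f(e).
\end{equation}
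We may thus credit each trader with the surplus of her arc.

Consider a holder of $v$ and goods $a_1,\dots,a_k$ whose surpluses $s_j=s(v,a_j)$ satisfy $0<s_1<\dots<s_k$. We say that she \emph{draws from} this sequence if her list is a random nonempty prefix of it, independent of all other lists, which contains $a_j$ with probability $s_1/s_j$.

\begin{lemma}\label{lem:rev}
Under a truncation-proof mechanism, such an agent has expected surplus at most $s_1$.
\end{lemma}

\begin{proof}
Let $X_j$ be her probability of trading when she reports the prefix of length $j$, averaged over the other lists, and let $X_0=0$. If her list has length $\tau$ and $j<\tau$, then by (\ref{eq:tp}) she receives one of her first $j$ goods with probability at least $X_j$. Her expected surplus given $\tau$ is therefore at most
\[
s_\tau X_\tau-\sum_{j=1}^{\tau-1}(s_{j+1}-s_j)X_j=\sum_{j=1}^{\tau}s_j(X_j-X_{j-1}).
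\]
Since $\Pr[\tau\ge j]=s_1/s_j$, the expectation of the right-hand side is $s_1X_k\le s_1$.
\end{proof}

Set $h=\lfloor m^{1/4}\rfloor$, $L=h^2$, $z=\lfloor\ln h\rfloor-1$ and $M=\lfloor m/2\rfloor$. The goods are the multiples of $1/z$ in $[0,2L)$ and the integers in $[2L,M]$. For large $m$ there are at most $m$ of them, and any further goods are unused. Each of the $Lz$ goods $v<L$ has a sequence consisting of the following goods, in increasing order:
\begin{itemize}
\item[(i)] only if $v\ge h$, the \emph{short steps} $v-1+j/z$ for $j=1,\dots,z-1$, of surplus $j/z$;
\item[(ii)] the \emph{jumps} $v+j-1$ for $j=2,\dots,L$, of surplus $j$;
\item[(iii)] the \emph{long jumps} $2L,2L+1,\dots,M$, of surplus greater than $L$.
\end{itemize}
For such a sequence put $p(v,a_j)=1/s_j-1/s_{j+1}$, where $1/s_{k+1}=0$. Let $p$ vanish on all other arcs. If $N/s_1$ agents draw from the sequence, the expected number whose list ends at $a_j$ is $Np(v,a_j)$. The next lemma completes $p$ to a circulation at little cost in surplus.

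\begin{lemma}\label{lem:complete}
There is a rational $p'\ge0$, supported on arcs of nonnegative surplus, such that $p+p'$ is a circulation and $\sum_es(e)p'(e)\le5z^2$.
\end{lemma}

\begin{proof}
Call an arc $(y,y-1)$ a \emph{unit step}. Its surplus is $0$.

First ignore the short steps. For each jump $e$ from $v$, send $p(e)$ back to $v$ by unit steps. For each long jump $e$ from $v$, send $p(e)$ by unit steps to $2L$, then by one arc to the good of $[2L-1,2L)$ with the same fractional part as $v$, and then by unit steps to $v$. The exceptional arc has surplus in $[0,1)$. The long jumps from each $v$ carry at most $1/L$ in total, so all return paths together have surplus at most $z$.

Let $y\in[h,L)$ be a good and $1\le j\le h$. The jumps and long jumps from $y-j$ of surplus at least $j+1$ carry $1/(j+1)$ in total, and they all return through $(y,y-1)$. This unit step thus carries at least $\sum_{j=1}^h1/(j+1)\ge\ln h-1\ge z$.

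The $j$th short step has the same value $p_j$ at all goods of $[h,L)$, and $\sum_jp_j\le z$. Let $\kappa=\sum_jp_j(1-j/z)\le z$. Now add the short steps, and subtract $\kappa$ from each unit step $(y,y-1)$ with $y\in[h,L)$. The return flow stays nonnegative.

To find the imbalance this creates, let $\lambda\in(0,1]$ be a multiple of $1/z$. One unit on every arc $(y,y-\lambda)$ with $y\in[h,L)$ leaves an excess of $1$ at each of the $\lambda z$ goods of $[h-\lambda,h)$. It leaves a deficit of $1$ at each of the $\lambda z$ goods of $[L-\lambda,L)$, and is balanced elsewhere. Our change is therefore balanced outside $[h-1,h)$ and $[L-1,L)$. In each of these intervals the net excess is $\pm\big(\sum_jp_j(z-j)-\kappa z\big)=0$, and the positive excesses sum to at most $\kappa z\le z^2$.

Send the excesses directly to the goods with a deficit in the same interval. These arcs have surplus in $(0,2)$. Let $p'$ consist of this flow and the reduced return flow. Its total surplus is at most $z+4z^2\le5z^2$.
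\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Keep $m$ fixed, and let $N\to\infty$ through values that make the following numbers integral. For each good $v<L$, create $N/s_1$ holders who draw from its sequence, where $s_1$ is the first surplus of that sequence. For each arc $(v,u)$, create $Np'(v,u)$ holders of $v$ who list only $u$. By (\ref{eq:surplus}) and Lemmas \ref{lem:rev} and \ref{lem:complete}, the mechanism has expected volume at most $N(Lz+5z^2)$.

By the law of large numbers, with probability tending to $1$, every possible type occurs at least $1-o(1)$ times as often as expected. In particular it occurs at least $D$ times. Restrict each agent to the last good of her list, and take the number of agents restricted to an arc as its capacity. The circulation $(1-o(1))N(p+p')$ obeys these integral capacities. By integrality and (\ref{eq:surplus}),
\[
\OPT\ge(1-o(1))\,N\sum_es(e)p(e).
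\]
The assumed guarantee now yields $\alpha\ge\sum_es(e)p(e)\big/(Lz+5z^2)$.

Every entry $a_j$ but the last of a sequence contributes $s_jp(v,a_j)=(s_{j+1}-s_j)/s_{j+1}$ to the numerator. Hence the short steps (when present), the jumps and the long jumps of a good contribute at least
\[
\sum_{j=1}^{z-2}\frac1{j+1},\qquad\sum_{j=2}^{L-1}\frac1{j+1},\qquad\sum_{y=2L}^{M-1}\frac1{y+2},
\]
respectively. Up to additive constants, these sums are $\ln z$, $\ln L$ and $\ln(M/L)$. Only a fraction $1/h$ of the $Lz$ goods lack short steps. Therefore
\[
\alpha\ge\frac{\ln M+(1-1/h)\ln z-O(1)}{1+5z/L}=\ln m+\ln\ln m-O(1).
\]
\end{proof}

The proof uses (\ref{eq:tp}) only in expectation, under priors in which the lists are independent.

\subsection{Pareto optimal mechanisms}

An exchange is \emph{Pareto optimal} if no other exchange is weakly better for all agents and strictly better for one. Every such exchange has volume at least $\OPT/m$. Indeed, a maximum exchange splits into cycles of at most $m$ agents, and a Pareto optimal exchange cannot leave all the agents of such a cycle idle. Under private information, this is nearly all that can be guaranteed.

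\begin{theorem}\label{thm:po}
For all $m\ge3$ and $N\ge1$, there is a market with $m$ goods and $N$ agents of each occurring type in which $\OPT\ge(m-1)N$, while every truncation-proof mechanism that always returns a Pareto optimal exchange has volume $2N$.
\end{theorem}

\begin{proof}
Each of the goods $1,\dots,m$ has $N$ holders. Holders of $1$ list $m$ and then $2$. Holders of $j$ list only $j+1$, for $2\le j\le m-2$. Holders of $m-1$ and of $m$ list only $1$. The cycle $(1,2,\dots,m-1,1)$ gives volume $(m-1)N$.

Suppose that one holder of $1$ lists only $m$. If she did not trade, fewer than $N$ units of good $1$ would be given up, so some holder of $m$ would not trade either. These two could swap, contrary to Pareto optimality. She therefore receives $m$ with probability $1$.

By (\ref{eq:tp}), at the original profile every holder of $1$ receives $m$ with probability $1$. Then nobody receives good $2$, so no holder of $2$ trades. The same follows in turn for $3,\dots,m-1$.
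\end{proof}

\section{Implications and further work}\label{sec:end}

In the worst case, truthfulness costs a factor $n^{1-o(1)}$ of the volume when all goods are distinct, and a factor $\ln m+\ln\ln m\pm O(1)$ in large markets with $m$ goods. To attain the latter, the planner must sometimes forbid a trade that everyone involved wants. Bilateral quotas are enough for this purpose.

The positive result extends to agents with several units. Suppose that each agent publicly holds at most $Q$ units of a single good, may exchange any number of them for equally many units of listed goods, and has an additive utility consistent with her list.

\begin{corollary}
For such agents, a truthful polynomial-time mechanism has expected weight at least $\OPT/(\ln\Lambda+\ln\ln\Lambda+O(1))-O(Qm^2\Lambda\ln^4\Lambda)$. The running time is polynomial in $Q$ and the size of the market.
\end{corollary}

\begin{proof}
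Create $Q$ submarkets. Independently for each agent, place her units in distinct submarkets uniformly at random. Run the fast version of Algorithm \ref{alg:sample} in each. For any outcome of the random choices, the true list is a best report in every submarket, and hence overall.

Trim an optimal exchange to a $48Qt^4$-thick one with flow $f$, losing weight $O(Qt^4m^2\Lambda)$. In a fixed submarket, the number of units that use $e$ in this exchange is a sum of independent indicators, one per agent, with mean $f(e)/Q$. By Lemma \ref{lem:sample}, the submarket has expected optimum at least $(1-e^{-t})(1-1/t)\,l(f)/Q$. Apply Theorem \ref{thm:thick}(i) and sum over the submarkets.
\end{proof}

Three questions remain. First, we do not know whether the factor $n^{o(1)}$ between Theorem \ref{thm:thin} and the ratio of TTC can be removed. Second, with a single copy of each type the ratio is nearly linear, while with $48t^6$ copies it is logarithmic. We have not optimised this threshold, and it would be interesting to know whether a constant number of copies already allows a polylogarithmic ratio. Third, our positive results concern agents who are small relative to the market. The best truthful ratio for large agents with individual arc capacities, as in the full model of \cite{EMS}, is open beyond the lower bound of Section \ref{sec:thin}.

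\begin{thebibliography}{99}
\small

\bibitem{AHM} Z. Abbassi, N. Haghpanah and V. Mirrokni. Exchange market mechanisms without money. In \emph{Proc. WINE}, 2015.

\bibitem{AbS} A. Abdulkadiro\u{g}lu and T. S\"onmez. School choice: A mechanism design approach. \emph{American Economic Review} 93, 2003.

\bibitem{AS} N. Al-Najjar and R. Smorodinsky. Pivotal players and the characterization of influence. \emph{Journal of Economic Theory} 92, 2000.

\bibitem{ACEE} T. Andersson, \'A. Cseh, L. Ehlers and A. Erlanson. Organizing time exchanges: Lessons from matching markets. \emph{American Economic Journal: Microeconomics} 13, 2021.

\bibitem{AFKP} I. Ashlagi, F. Fischer, I. Kash and A. Procaccia. Mix and match: A strategyproof mechanism for multi-hospital kidney exchange. \emph{Games and Economic Behavior} 91, 2015.

\bibitem{BKP} P. Bir\'o, F. Klijn and S. P\'apai. Balanced exchange in a multi-unit Shapley--Scarf market. Barcelona School of Economics Working Paper 1342.

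\bibitem{BM} A. Bogomolnaia and H. Moulin. Size versus fairness in the assignment problem. \emph{Games and Economic Behavior} 90, 2015.

\bibitem{CS} D. Chakrabarty and C. Swamy. Welfare maximization and truthfulness in mechanism design with ordinal preferences. In \emph{Proc. ITCS}, 2014. arXiv:1312.1831.

\bibitem{DU} U. M. Dur and M. U. \"Unver. Two-sided matching via balanced exchange. \emph{Journal of Political Economy} 127, 2019.

\bibitem{EMS} P. Eirinakis, I. Mourtos and M. Samaris. Pareto optimal exchange with indifferent endowments. arXiv:2104.00465, 2021.

\bibitem{ES} Y. Emek and M.-E. Shpiro. Barter exchange with bounded trading cycles. arXiv:2410.06683, 2024.

\bibitem{GHKSW} A. Goldberg, J. Hartline, A. Karlin, M. Saks and A. Wright. Competitive auctions. \emph{Games and Economic Behavior} 55, 2006.

\bibitem{KMRZ} P. Krysta, D. Manlove, B. Rastegari and J. Zhang. Size versus truthfulness in the House Allocation problem. In \emph{Proc. EC}, 2014. arXiv:1404.5245.

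\bibitem{Ma} J. Ma. Strategy-proofness and the strict core in a market with indivisibilities. \emph{International Journal of Game Theory} 23, 1994.

\bibitem{MP} G. Mailath and A. Postlewaite. Asymmetric information bargaining problems with many agents. \emph{Review of Economic Studies} 57, 1990.

\bibitem{MW} V. Manjunath and A. Westkamp. Strategy-proof exchange under trichotomous preferences. \emph{Journal of Economic Theory} 193, 2021.

\bibitem{Myerson} R. Myerson. Optimal auction design. \emph{Mathematics of Operations Research} 6, 1981.

\bibitem{Roth} A. E. Roth. Incentive compatibility in a market with indivisible goods. \emph{Economics Letters} 9, 1982.

\bibitem{SBF} I. Schlotter, P. Bir\'o and T. Fleiner. The core of housing markets from an agent's perspective: Is it worth sprucing up your home? arXiv:2110.06875, 2021.

\bibitem{Schrijver} A. Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

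\bibitem{SS} L. Shapley and H. Scarf. On cores and indivisibility. \emph{Journal of Mathematical Economics} 1, 1974.

\end{thebibliography}

\end{document}
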